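# The complexity of estimating a minimax design of a nonlinear regression problem via Monte Carlo experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of $N$ design points in $[-1,1]^d$ which minimize the exact finite-sample minimax risk for a bounded loss. The observations come from an exponential family whose natural parameter is real-analytic in the design point and in a parameter from a compact set. Identifiability is not assumed.

For normal errors with known variance we construct a list of $\exp(O(\log^{d+1}(1/\epsilon)))$ designs which is complete up to $\epsilon$ for all such losses. This bound does not depend on $N$. If the loss is Lipschitz in the parameter, a Monte Carlo search through the list finds an $O(\epsilon)$-optimal design at a cost polynomial in $N$. The exponent $d+1$ is optimal, already for one fixed model and squared error. This holds unconditionally for the size of the list, and under the randomized exponential time hypothesis for the running time of any algorithm. With a larger exponent the upper bounds extend to all continuous exponential families, and to all other exponential families if polylogarithmically many additional observations are allowed.

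*AMS classification:* Primary 62K05; secondary 62B15, 68Q17.

*Key words and phrases:* Optimal design, Monte Carlo, minimax risk, complete class, computational complexity.

## 1 Introduction

In a strain controlled fatigue test a specimen is loaded at a chosen strain amplitude until it breaks. Such tests are slow, and the lifetime depends nonlinearly on unknown material parameters. One would therefore like to select the amplitudes by a criterion which does not rest on a large-sample approximation. Hertel and Kohler (2012) proposed to minimize the maximal expected error itself, and to do so by simulation.

The general problem is as follows. Observations are taken at a design $z=(z_1,\dots,z_N)\in D^N$, where $D=[-1,1]^d$. Their distribution depends on a parameter $p\in\mathcal P\subseteq\mathbb R^{d_p}$. A quantity $r_p$ is to be estimated, and a value $\hat r$ incurs the error $Err(\hat r,r_p)\in[0,1]$. For a given set $\mathcal P^*\subseteq\mathcal P$ put

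$$R(z)=\inf_{\hat r_N}\ \sup_{p\in\mathcal P^*}\mathbf E_{z,p}\{Err(\hat r_N,r_p)\},\qquad R_N=\inf_{z\in D^N}R(z),$$

where $\hat r_N$ ranges over all randomized estimates. We call $z\in D^N$ *$\epsilon$-optimal* if $R(z)\le R_N+\epsilon$.

Hertel and Kohler prescribe the estimate, simulate its error at uniformly drawn pairs $(z,p)$, and smooth these errors by a kernel estimate. They prove that the resulting design is consistent. This leaves open how much simulation is needed. The smoothing takes place in dimension $Nd+d_p$, which suggests a cost exponential in $N$.

We show that for analytic exponential family models the exponential dependence on $N$ can be removed. Our results are sharp for normal errors with known variance:

- A list of $\exp(O(\log^{d+1}(1/\epsilon)))$ designs suffices, however large $N$ is (Theorem 1).
- For Lipschitz errors, Monte Carlo experiments select a nearly optimal design from it at cost $N^{O(1)}\exp(O(\log^{d+1}(1/\epsilon)))$ (Theorem 2).
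- In general no list has a smaller exponent. Under the randomized exponential time hypothesis, no algorithm has one either (Theorem 3).

In these results the estimate is optimized together with the design. For an arbitrary prescribed estimate there can be no such list, since the estimate may be useless at all designs but one. Prescribed estimates based on the likelihood are treated in Theorem 4 and Corollary 1, with $\log(N/\epsilon)$ in place of $\log(1/\epsilon)$.

### 1.1 Discussion of related results

Curve fitting of simulated utilities goes back to Müller and Parmigiani (1995). Later simulation methods are surveyed in Huan, Jagalur and Marzouk (2024), and small-sample criteria in Pronzato and Pázman (2013). If a function of $s$ variables is only known to be $\beta$-Hölder, the best rate for minimizing it from $n$ noisy values is $(\log n/n)^{\beta/(2\beta+s)}$, even with sequential sampling (Paquier et al. (2026)). Such smoothness alone therefore does not remove the dependence on $N$. We know of no earlier approximation scheme for $R_N$ in general nonlinear models which is polynomial in $N$.

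Classical complete class theorems compare information matrices, cf. de la Garza (1954), Yang (2010) and Dette, Liu and Yue (2020). So do the approximation algorithms for exact designs, cf. Allen-Zhu et al. (2021). Braess and Dette (2007) showed that maximin $D$-optimal designs can need arbitrarily many support points. The finite-sample risk in a nonlinear model is in general not determined by information matrices, so we compare entire experiments in the sense of Le Cam. For linear normal models this was done by Swensen (1980). For exponential families Grama and Nussbaum (1998) give asymptotic Gaussian approximations, and our use of a pilot estimate comes from that theory. A Gaussian approximation does not suffice here, because $\epsilon$ may be smaller than any power of $1/N$.

The closest ideas come from the theory of sums of independent indicators. Daskalakis and Papadimitriou (2015) cover the laws of such sums by matching moments. Diakonikolas, Kane and Stewart (2016) combine Fourier analysis with the degree principle of Riener (2012) to show that $O(\log(1/\epsilon))$ distinct success probabilities suffice. We follow this plan for a sum of independent log-likelihood functions. The additional difficulty is that the dimension grows and that the characteristic function need not decay. We deal with it by leaving a small set of design points unchanged.

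We also use barycentric spanners (Awerbuch and Kleinberg (2008)) and the pigeonhole argument of Eisenbrand and Shmonin (2006). Multiplicative weights were used to compute minimax rules by Aradillas Fernández et al. (2025). Lemma 7 is a quantitative form of the fact that finitely many experiments suffice to distinguish the distinguishable parameters of an analytic model, cf. Sontag (2002). The lower bound exploits the nonconcavity of the value of information (Radner and Stiglitz (1984)). Reductions of subexponential size are an established route to quasi-polynomial lower bounds, cf. Braverman, Ko and Weinstein (2015).

### 1.2 Notation

$\|\cdot\|$ denotes the Euclidean norm or the corresponding operator norm, and $\|\cdot\|_\infty$ the maximum norm. The order of the points of a design is irrelevant. Sums over a design count multiplicities, and $(a,b)$ is the concatenation of the designs $a$ and $b$.

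$\Pi_J$ is the space of polynomials of degree at most $J$ in each variable. We write $\alpha\le J$ for $\alpha\in\{0,\dots,J\}^d$. The function $T_\alpha(x)=\prod_jT_{\alpha_j}(x_j)$ is a product of Chebyshev polynomials, and $\mu_\alpha(z)=\sum_{x\in z}T_\alpha(x)$. The set $\Omega_\rho$ consists of the complex vectors whose coordinates all have distance less than $\rho$ from $[-1,1]$.

The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend on the model, but not on $N$, $\epsilon$, $\mathcal P^*$ or $Err$.

### 1.3 Outline

Section 2 defines the estimate, and Section 3 states the results. Section 4 returns to fatigue tests. Section 5 contains the proofs.

## 2 Definition of the estimate of the optimal design

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R^{d_y}$ which is not concentrated on an affine hyperplane. Set

$$A(\theta)=\log\int e^{\langle\theta,y\rangle}\nu(dy),\qquad P_\theta(dy)=e^{\langle\theta,y\rangle-A(\theta)}\nu(dy).$$

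We make two assumptions.

**(A1)** The observations $Y_i$ are independent with laws $P_{\eta(z_i,p)}$. Here $\eta$ maps $D\times\mathcal P$ into a compact convex subset $H$ of the interior of $\{A<\infty\}$.

**(A2)** $\mathcal P$ is compact, and $\eta$ is real-analytic on a neighbourhood of $D\times\mathcal P$.

We call the family *normal* if $P_\theta=\mathcal N(\theta,I)$. We call it *continuous* if some convolution power of $P_\theta$ has a Lebesgue density. Examples are the gamma family and the normal family with unknown variance. The log-likelihood function of a design is

$$\Lambda_z(q)=\sum_i\big(\langle\eta(z_i,q),Y_i\rangle-A(\eta(z_i,q))\big),\qquad q\in\mathcal P.$$

Let $B(z,\pi)$ be the Bayes risk of $z$ for a finitely supported prior $\pi$ on $\mathcal P$. A list $\mathcal L$ of designs is *$\epsilon$-complete* if for every $z\in D^N$ there is $z'\in\mathcal L$ such that

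$$B(z',\pi)\le B(z,\pi)+\epsilon$$

for all such priors and all decision problems with errors in $[0,1]$.

*In the first step* we take the $\epsilon$-complete list $\mathcal L$ of Theorem 1 below.

*In the second step* we choose $\mathcal P_0\subseteq\mathcal P^*$ with $K$ elements such that the following holds.

**(A3)** For each $p\in\mathcal P^*$ there is $q\in\mathcal P_0$ with
$$\sup_{x\in D}\|\eta(x,p)-\eta(x,q)\|\le\epsilon^2/N,\qquad \sup_{\hat r}|Err(\hat r,r_p)-Err(\hat r,r_q)|\le\epsilon .$$

If $\mathcal P^*$ is finite, we can take $\mathcal P_0=\mathcal P^*$. If the error is Lipschitz in $p$ with a constant polynomial in $N$, we can take $K=(N/\epsilon)^{O(1)}$, where the exponent also depends on that polynomial.

*In the third step* we run $n_1=\lceil\epsilon^{-2}\log(4K|\mathcal L|/\epsilon)\rceil$ rounds for each $z\in\mathcal L$. In round $t$ we form the prior

$$\pi_{z,t}(p)\propto\exp\Big(\epsilon\sum_{s<t}U_s(z,p)\Big),\qquad p\in\mathcal P_0,$$

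and its Bayes estimate $\hat r_{z,t}$. We assume that measurable Bayes estimates exist. For each $p\in\mathcal P_0$ we simulate a new data set at $(z,p)$ and denote the error of $\hat r_{z,t}$ on it by $U_t(z,p)$. Altogether $n=n_1K|\mathcal L|$ data sets are simulated.

*In the fourth step* we set

$$m_n(z,p)=\frac1{n_1}\sum_{t=1}^{n_1}U_t(z,p),\qquad \hat z=\arg\min_{z\in\mathcal L}\max_{p\in\mathcal P_0}m_n(z,p).\tag{1}$$

The design $\hat z$ is used with the estimate $\hat r_N=\hat r_{\hat z,t}$, where $t$ is drawn uniformly from $\{1,\dots,n_1\}$.

## 3 Main results

Throughout, $N\in\mathbb N$, $0<\epsilon\le1/2$ and $\kappa=d^2+3d+4$.

**Theorem 1.** *Assume (A1) and (A2), and put $\ell=\log(1/\epsilon)$. There is an $\epsilon$-complete list $\mathcal L$ with the following properties.*

*(a) If the family is normal, then $|\mathcal L|\le\exp(C\ell^{d+1})$. Every member has exactly $N$ points. At most $C\ell^{d+1}$ of them are distinct, and at most $C\ell$ if $d=1$.*

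*(b) If the family is continuous, then $|\mathcal L|\le\exp(C\ell^\kappa)$. Every member has exactly $N$ points, and at most $C\ell^\kappa$ of them are distinct.*

*(c) For an arbitrary family the bounds of (b) hold, except that the members may have up to $N+C\ell^\kappa$ points.*

*The bounds on $|\mathcal L|$ also bound the number of operations needed to compute the list, with designs stored as points and multiplicities. In (c) the construction is randomized and succeeds with probability at least $1-\epsilon$.*

**Theorem 2.** *Assume (A1)–(A3), and let $\mathcal L$ be an $\epsilon$-complete list as in Theorem 1. With probability at least $1-\epsilon$ over the simulations, the design and the estimate of Section 2 satisfy*

$$\sup_{p\in\mathcal P^*}\mathbf E_{\hat z,p}\{Err(\hat r_N,r_p)\}\le R_N+C\epsilon .$$

*The number of simulated data sets satisfies*

$$n\le K\log(2K)\exp\big(C\log^{\kappa}(1/\epsilon)\big),$$

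*and for the normal family $\kappa$ can be replaced by $d+1$.*

**Remark 1.** Count as one step an arithmetic operation, an evaluation of an elementary function or of $\eta$, $A$ or $Err$, the simulation of one observation, and the computation of a Bayes action from a posterior. Then the procedure takes $(NK)^{O(1)}\exp(C\log^\kappa(1/\epsilon))$ steps, again with $d+1$ in place of $\kappa$ for the normal family. The error function may depend on $N$, so it can be rescaled to keep $R_N$ of order one.

For the lower bounds we use one fixed model with real-valued $\mathcal N(\eta(x,p),1)$ observations. For $\psi\in[0,1]^d$ let

$$Q_\psi(x)=\prod_{j=1}^d\frac1{5-4\cos(2\pi(x_j^2-\psi_j))}.$$

The parameter is $p=(\vartheta,p_0,p_1,p_2,a,b,\psi,\psi',\psi'')$, with $a\in[0,3]$, $p_2\in[-1,1]$ and all other coordinates in $[0,1]$. With $Q=Q_\psi+bQ_{\psi'}+b^2Q_{\psi''}$ put

$$\eta(x,p)=p_0+\vartheta\Big(p_1\sqrt{10+a^2/2-a\,x_1^2Q(x)}+p_2\,x_1\sqrt{Q(x)}\Big).\tag{2}$$

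Since $9^{-d}\le Q\le3$, this model satisfies (A1) and (A2). The aim is to estimate $\vartheta$ by some $\hat r\in[0,1]$, with error $(\hat r-\vartheta)^2$.

The *randomized exponential time hypothesis* states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $v$ variables in time $O(2^{cv})$, cf. Impagliazzo and Paturi (2001).

**Theorem 3.** *In model (2) the following holds.*

*(a) Let $\epsilon$ be sufficiently small and $N\ge\epsilon^{-2}$. Every $\epsilon$-complete list in $D^N$ has at least $\exp(c\log^{d+1}(1/\epsilon))$ members. Moreover, for some finite $\mathcal P^*$ every $\epsilon$-optimal design has at least $c\log^d(1/\epsilon)$ distinct points.*

*(b) Assume the randomized exponential time hypothesis. There is no randomized algorithm which, given $N$, $\epsilon$ and a finite set $\mathcal P^*$ of rational parameters, finds an $\epsilon$-optimal design with probability at least $2/3$ in time*

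$$(N\cdot\text{input length})^{O(1)}\cdot\exp\big(o(\log^{d+1}(1/\epsilon))\big).$$

So for one design variable and normal errors, $\log(1/\epsilon)$ is the exact worst-case order of the number of distinct design points needed.

The last theorem is a main ingredient of Theorem 1. It needs only the following consequence of (A2), in which $\mathcal P$ may be an arbitrary set.

**(A2′)** For some $\rho>0$ the functions $\eta(\cdot,p)$ have uniformly bounded holomorphic extensions to $\Omega_\rho$.

Call two designs $z,z'$ *$\epsilon$-equivalent* if, for every true parameter, their data can be coupled such that

$$\mathbf P\Big\{\sup_{q\in\mathcal P}|\Lambda_z(q)-\Lambda_{z'}(q)|>\epsilon\Big\}\le\epsilon .$$

**Theorem 4.** *Assume (A1) and (A2′). There is a list which satisfies the bounds of Theorem 1 with $\ell=\log(N/\epsilon)$ and has the following property. In cases (a) and (b), every $z\in D^N$ is $\epsilon$-equivalent to a member of the list. In case (c), there is one design $w$ with at most $C\ell^\kappa$ points such that this holds for $(w,z)$, for every $z\in D^N$.*

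Now prescribe an estimate of the form $\Psi(\Lambda_z)$, and let $m(z,p)$ be its expected error. Let $m^\epsilon(z,p)$ be the outer expectation of

$$\sup\{Err(\Psi(\Lambda),r_p):\|\Lambda-\Lambda_z\|_\infty\le\epsilon\}.$$

**Corollary 1.** *Assume (A1), (A2′) and (A3), and let the family be continuous. Define $\hat z$ by (1), using the list of Theorem 4 and the estimate $\Psi(\Lambda_z)$ in every round. Then with probability at least $1-\epsilon$*

$$\sup_{p\in\mathcal P^*}m(\hat z,p)\le\inf_{z\in D^N}\sup_{p\in\mathcal P^*}m^\epsilon(z,p)+C\epsilon .$$

**Remark 2.** For the posterior mean of a bounded vector and an error Lipschitz in $\hat r$, the difference $m^\epsilon-m$ is at most a constant times $\epsilon$. For maximum likelihood, $m^\epsilon$ is at most the expected error of the worst maximizer of $\Lambda_z$ with numerical tolerance $2\epsilon$.

## 4 Application to experimental fatigue tests

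Let $x$ be the strain amplitude, taken from a compact interval in $(0,\infty)$, and let $N_f$ be the number of cycles to failure. The Manson–Coffin–Basquin relation determines $u=\log(2N_f)$ by

$$x=\frac{\sigma_f'}{E}e^{bu}+\epsilon_f'e^{cu}.$$

Here $E$ is known, and $p=(\sigma_f',\epsilon_f',b,c)$ lies in a compact subset of $(0,\infty)^2\times(-\infty,0)^2$. The right-hand side decreases from $\infty$ to $0$ and has a negative derivative in $u$. By the implicit function theorem $u(x,p)$ is real-analytic, and so is the stress amplitude $\sigma_f'e^{bu(x,p)}$.

Suppose that both are observed with independent normal errors of known variances. After rescaling we are in case (a) with $d=1$. As error take $\min\{1,\sqrt N\|\hat r-r_p\|_{L_1}\}$, where $r_p$ is the strain life curve on a compact range of positive lifetimes. Then for every $N$ an $O(\epsilon)$-optimal test plan needs only $O(\log(1/\epsilon))$ distinct amplitudes. It is found with $N^4\log(2N)\,(1/\epsilon)^{O(\log(1/\epsilon))}$ simulated data sets. Unknown variances from a compact subset of $(0,\infty)$ are covered by case (b).

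This agrees qualitatively with the design computed by Hertel and Kohler, which uses three amplitudes for seven tests. Their particular simulation is not covered, since it uses a parameter-dependent truncation of the errors and an estimate not based on the likelihood. We also make no claim that our constants are useful for $N=7$.

## 5 Proofs

### 5.1 Auxiliary results

In this subsection we assume (A1) and (A2′). We use the following standard facts, and we glue successive couplings without comment.

**(F1)** If $f$ is holomorphic and bounded by one on $\Omega_\rho$, its Chebyshev coefficients are at most $Ce^{-c|\alpha|}$. Hence its series truncated to $\Pi_J$ has error at most $Ce^{-cJ}$ on the cube. This is Theorem 8.1 in Trefethen (2013), applied in each variable.

**(F2)** For $f\in\Pi_J$ we have $\sup_D|\partial_jf|\le J^2\sup_D|f|$ (Markov's inequality for polynomials). For $\alpha\le J$ and $\beta\le J'$, the product $T_\alpha T_\beta$ is an average of functions $T_\gamma$ with $\gamma\le J+J'$.

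**(F3)** Positive semidefinite matrices satisfy $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$.

**(F4)** On $H$, the derivatives of $A$ and the moments of $P_\theta$ of each fixed order are bounded, and $\nabla^2A\ge cI$. By Pinsker's inequality, the total variation distance of $P_\theta$ and $P_{\theta'}$ is at most $C\|\theta-\theta'\|$.

**Lemma 1.** *Consider two experiments with the same finite parameter set and positive likelihoods. Suppose that under each parameter they can be coupled such that, with probability at least $1-\epsilon$, their log-likelihood functions differ uniformly by at most $\epsilon$, up to a term free of the parameter. Then their Bayes risks differ by at most $3\epsilon$.*

**Proof.** The Bayes risk is the expectation of the minimal posterior error. This minimum lies in $[0,1]$ and is 1-Lipschitz in the posterior with respect to total variation. On the given event the ratios of the two posteriors lie in $[e^{-2\epsilon},e^{2\epsilon}]$. So the posteriors have distance at most $1-e^{-2\epsilon}\le2\epsilon$. □

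Let $\phi_\theta$ be the characteristic function of $P_\theta$, and set

$$\mathcal V=\{v\in\mathbb R^{d_y}:|\phi_\theta(v)|\ge1/2\text{ for all }\theta\in H\}.$$

**Lemma 2.** *There are $\rho_0,t_0>0$ with the following property. For all $p\in\mathcal P$ and $v\in\mathcal V$ there is a holomorphic function $F$ on $\Omega_{\rho_0}\times\{\|w\|_\infty<2t_0\}$ with $|F|\le C$ and*

$$e^{F(x,w)}=\phi_{\eta(x,p)}(v+w)\qquad\text{for }x\in D\text{ and real }w .$$

*Moreover, $A(\eta(\cdot,p))$ and $\nabla^2A(\eta(\cdot,p))$ have uniformly bounded holomorphic extensions to $\Omega_{\rho_0}$.*

**Proof.** The function $Z(\zeta)=\int e^{\langle\zeta,y\rangle}\nu(dy)$ is holomorphic and bounded, with bounded gradient, when $\operatorname{Re}\zeta$ lies in a small neighbourhood of $H$. Also $|Z(\theta+iv)|\ge Z(\theta)/2\ge c$ for $\theta\in H$.

By Cauchy's estimate, $\eta(x,p)+iv+iw$ lies within $C(\rho_0+t_0)$ of such a point $\theta+iv$. So for small $\rho_0,t_0$ the function $Z(\eta(x,p)+iv+iw)$ is bounded away from zero and has bounded gradient. Its domain is bounded and convex, so it has a holomorphic logarithm bounded by $C$.

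The case $v=w=0$ gives the extension of $A(\eta(\cdot,p))$, and the difference of the two logarithms gives $F$. For $v=0$, minus the Hessian of $F$ in $w$ at $w=0$ extends $\nabla^2A(\eta(\cdot,p))$. □

From here to Lemma 6, $M$ is a sufficiently large integer and $\ell=\log M$. By (F1) we can choose $J=\lceil C\ell\rceil$ such that all functions $\eta(\cdot,q)$ and $A(\eta(\cdot,q))$ are within $M^{-6}$ of their series truncated to $\Pi_J$. Let $e(q)$ and $(A_\alpha(q))_{\alpha\le J}$ be the truncated coefficient vectors. Their $\ell_1$-norms are bounded. Put

$$k=d_y(J+1)^d,\qquad S_z=\Big(\sum_iT_\alpha(z_i)Y_i\Big)_{\alpha\le J}\in\mathbb R^k .$$

For a design with at most $2M$ points,

$$\mathbf E\sup_q\Big|\Lambda_z(q)-\langle e(q),S_z\rangle+\sum_{\alpha\le J}A_\alpha(q)\mu_\alpha(z)\Big|\le CM^{-5}.$$

Hence two such designs are $O(M^{-2})$-equivalent if, under each parameter and for a suitable coupling,

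$$\max_{\alpha\le J}|\mu_\alpha(z)-\mu_\alpha(z')|\le M^{-2}\quad\text{and}\quad \mathbf P\{\|S_z-S_{z'}\|_\infty>2M^{-2}\}=O(M^{-2}).\tag{3}$$

We identify $u\in\mathbb R^k$ with the $\mathbb R^{d_y}$-valued polynomial $u(x)=\sum_{\alpha\le J}u_\alpha T_\alpha(x)$. Under $p$, the characteristic function of $S_z$ is then

$$\Phi_z(u)=\prod_{x\in z}\phi_{\eta(x,p)}(u(x)).$$

We say that a design $a$ *controls* a set $X\subseteq D$ if every coefficient vector $u\in[-M^4,M^4]^k$ satisfies at least one of the following conditions:

(i) $\prod_{x\in a}\max_{\theta\in H}|\phi_\theta(u(x))|\le M^{-11k}$;

(ii) there is $v\in\mathcal V$ with $\|u(x)-v\|_\infty\le t_0$ for all $x\in X$.

**Lemma 3.** *There is $L=O(\ell^{d+2})$ with the following property. Let $a$ control $X$, and let $b,b'$ be designs in $X$ with $\mu_\alpha(b)=\mu_\alpha(b')$ for all $\alpha\le L$. If $z=(a,b)$ has at most $2M$ points, then it is $O(M^{-2})$-equivalent to $z'=(a,b')$.*

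**Proof.** Fix $p$. *In the first step* we show that

$$|\Phi_z(u)-\Phi_{z'}(u)|\le M^{-10k}\qquad\text{for }u\in[-M^4,M^4]^k.\tag{4}$$

This is clear in case (i). In case (ii), Lemma 2 gives

$$\Phi_b(u)=\exp\sum_{x\in b}F(x,u(x)-v),$$

and likewise for $b'$. Apply (F1) in the variables $(x,w/t_0)$. This yields a polynomial $G$ of degree $J'=O(k\ell)$ in each variable with $|F-G|\le M^{-12k}$ on $D\times[-t_0,t_0]^{d_y}$.

The function $x\mapsto G(x,u(x)-v)$ lies in $\Pi_L$ for $L=J'(1+d_yJ)$, so its sums over $b$ and $b'$ agree. The two exponents therefore differ by at most $4M^{1-12k}$. Both have nonpositive real part, and $|\Phi_a|\le1$. This proves (4).

*In the second step* we construct the coupling. Let $\zeta\in\mathbb R^k$ be independent of the data, with independent coordinates of density proportional to $(\sin(t/4)/t)^4$. These have finite variance, and their characteristic function vanishes outside $[-1,1]$. In particular,

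$$\mathbf P\{\|M^{-4}\zeta\|_\infty>M^{-2}\}\le CkM^{-4}\le M^{-2}.$$

By (4) and Fourier inversion, the densities of $S_z+M^{-4}\zeta$ and $S_{z'}+M^{-4}\zeta$ differ by at most $M^{-6k}$. Since $\|S_z\|_\infty\le\sum_i\|Y_i\|$, both laws put mass $O(M^{-2})$ outside $[-M^4,M^4]^k$. Their total variation distance is thus at most

$$(2M^4)^kM^{-6k}+O(M^{-2})=O(M^{-2}).$$

A maximal coupling of these laws gives (3). □

**Lemma 4.** *(a) If the family is continuous, every design can be written as $(a,b)$, where $a$ has $O(\ell^{4d+1})$ points and controls the set of points of $b$.*

*(b) For every family, a suitable number $n'=O(\ell^{3d+5})$ of independent uniform points of $D$ controls $D$ with probability at least $1-1/M$.*

**Proof.** Choose a ball which has $P_\theta$-mass at least $7/8$ for all $\theta\in H$, and on which $\nu$ is not concentrated on a hyperplane. Let $W$ be the difference of two independent draws from the normalized restriction of $\nu$ to this ball. Then $W$ is bounded and has a nonsingular covariance matrix. Put $\chi(v)=\mathbf E\{1-\cos\langle v,W\rangle\}$.

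We have $1-|\phi_\theta(v)|^2=\mathbf E\{1-\cos\langle v,Y-Y'\rangle\}$ for independent $Y,Y'\sim P_\theta$. On the ball, the density of $P_\theta$ is bounded above and below. Therefore

$$c\chi(v)\le1-|\phi_\theta(v)|^2\le C\chi(v)+1/2.\tag{5}$$

In particular, $|\phi_\theta(v)|\le e^{-c\chi(v)}$.

(a) A convolution power of the restricted measure has a density. So $\chi(v)>0$ for $v\ne0$, and $\chi(v)\to1$ as $\|v\|\to\infty$. With a Taylor expansion at zero this gives $\chi(v)\ge c\min\{\|v\|^2,1\}$.

Associate with each design point the vector $(T_\alpha(x))_{\alpha\le J}$. Among these vectors choose a basis of their span with maximal volume, and move the corresponding points to $a$. By Cramer's rule every remaining vector is a combination of this basis with coefficients in $[-1,1]$. Do this $n'=\lceil Ck^3\ell\rceil$ times with the remaining points, or until none are left, and call the rest $b$.

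If $\|u(x)\|_\infty\le t_0$ on $b$, then (ii) holds with $v=0$. Otherwise each of the $n'$ bases contains a point with $\|u(x)\|_\infty\ge t_0/k$. The product in (i) is then at most $\exp(-cn'/k^2)\le M^{-11k}$. Finally, $a$ has at most $kn'=O(\ell^{4d+1})$ points.

(b) Let $\bar\chi(u)$ be the mean of $\chi(u(x))$ over $D$. Let $\delta=c_1J^{-2d-4}$ with a small constant $c_1$.

*In the first step* we show that $\bar\chi(u)\le2\delta$ implies (ii). Let $\Gamma$ be the maximum of $\|\partial_ju(x)\|$ over $j$ and $x\in D$, attained at $j$ and $x^*$. Suppose that $\Gamma>t_0/(2d)$.

Since $W$ is bounded and nondegenerate, $|\langle\partial_ju(x^*),W\rangle|\ge c\Gamma$ with probability at least $c$. Fix such a $W$ and put $g(x)=\langle u(x),W\rangle$. By (F2), applied to $\partial_jg$, there is a cube in $D$ which contains $x^*$, has side $h=cJ^{-2}$, and on which $c\Gamma\le|\partial_jg|\le C\Gamma$.

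So $g$ maps each segment crossing this cube in direction $j$ monotonically onto an interval $I$ of length $|I|\ge c\Gamma h$. We have

$$\int_I(1-\cos t)\,dt\ge|I|-2|\sin(|I|/2)|\ge c\min\{|I|,|I|^3\}.$$

The integral of $1-\cos g$ over the segment is therefore at least $c\min\{h,\Gamma^2h^3\}\ge ch^3$. It follows that $\bar\chi(u)\ge ch^{d+2}$, which exceeds $2\delta$ if $c_1$ is small.

Hence $\bar\chi(u)\le2\delta$ forces $\Gamma\le t_0/(2d)$, so that $u$ varies by at most $t_0$ on $D$. Choose $x_0$ with $\chi(u(x_0))\le2\delta$. By (5), $v=u(x_0)$ lies in $\mathcal V$, and (ii) holds.

*In the second step* we show that (i) holds for all other $u$. The coefficient vectors in $[-M^4,M^4]^k\cap M^{-1}\mathbb Z^k$ number at most $M^{6k}$. Rounding $u$ to such a vector $u'$ changes $\chi(u(x))$ by at most $Ck/M\le\delta/4$.

Let $w$ consist of $n'=\lceil Ck\ell/\delta\rceil$ uniform points. If $\bar\chi(u')\ge\delta$, Chernoff's bound gives

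$$\mathbf P\Big\{\sum_{x\in w}\chi(u'(x))<n'\delta/2\Big\}\le e^{-n'\delta/16}\le M^{-6k-1}.$$

So with probability at least $1-1/M$, every $u$ with $\bar\chi(u)>2\delta$ satisfies $\sum_{x\in w}\chi(u(x))\ge n'\delta/4$. By (5) this implies (i). □

The next lemma is due to Eisenbrand and Shmonin (2006).

**Lemma 5.** *Let $g:X\to\mathbb Z^j$ satisfy $|X|\le V$ and $\|g\|_\infty\le V$, and let one coordinate of $g$ be a nonzero constant. For every design $b$ in $X$ there is a design $b'$ with the same sum of $g$ which uses only points of $b$, and at most $j\log_2(2V^2+1)$ distinct ones.*

**Proof.** Subsets of $X$ have at most $(2V^2+1)^j$ different sums. If $b$ has more distinct points than stated, two different subsets of them have equal sums. After removing their intersection, the subsets are disjoint and have the same positive cardinality. Let $i$ be the smallest multiplicity in the first subset. Subtract $i$ from each multiplicity in the first subset, and add $i$ to each in the second. This preserves the sum and removes a distinct point, so we can iterate. □

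Let $\mathcal G=D\cap M^{-13}\mathbb Z^d$.

**Lemma 6.** *Let $N\le M$ and $L=O(\ell)$. In $\exp(O(\ell^{d+1}))$ operations one can compute a list in $D^N$ which contains, for each $z\in D^N$, a design $z'$ with*

$$|\mu_\alpha(z)-\mu_\alpha(z')|\le M^{-11}\qquad(\alpha\le L).$$

*Its members have at most $s=O(\ell^{d+1})$ distinct points. For $d=1$ one can take $s=L+2$.*

**Proof.** For $x\in\mathcal G$ let $g(x)$ consist of the integers nearest to $M^{13}T_\alpha(x)$, $\alpha\le L$. Call the sum of $g$ over a design its *key*. The key determines the number of points, and designs with at most $N$ points have $\exp(O(\ell^{d+1}))$ different keys.

Start with the empty design and repeat the following $s$ times. Append to each stored design each grid point with each multiplicity $0,\dots,N$. Then keep one design for each key which corresponds to at most $N$ points. By induction we obtain the key of every grid design with $N$ points of which at most $s$ are distinct. The stored designs with $N$ points form the list.

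Given $z$, round it to $\mathcal G$. By (F2) this changes each $\mu_\alpha$ by at most $dL^2M^{-12}$. By Lemma 5 the key of the rounded design occurs in the list. Designs with equal keys have moments within $M^{-12}$, and the assertion follows.

For $d=1$ we use the degree principle instead of Lemma 5. Before rounding, maximize the power sum of order $L+1$ over the compact set of designs in $D^N$ whose first $L$ power sums equal those of $z$. Suppose that a maximizer has $L+1$ distinct values in $(-1,1)$. The first $L+1$ power sums have a nonsingular Vandermonde Jacobian in the corresponding coordinates. So the last one can be increased with the others fixed, a contradiction. Hence the maximizer has at most $L+2$ distinct values. □

**Lemma 7.** *Assume (A2). There are $\rho>0$ and $a_1,\dots,a_l\in D$ such that, for all $p,q\in\mathcal P$,*

$$\sup_{x\in\Omega_\rho}\|\eta(x,p)-\eta(x,q)\|\le C\operatorname{dist}(p,q),\qquad \operatorname{dist}(p,q):=\max_{j\le l}\|\eta(a_j,p)-\eta(a_j,q)\| .$$

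**Proof.** Choose $\rho$ and a complex neighbourhood $O$ of $\mathcal P^2$ such that $f_x(p,q)=\eta(x,p)-\eta(x,q)$ is bounded and holomorphic on $\Omega_\rho\times O$. By compactness it suffices to prove the inequality near a fixed point of $\mathcal P^2$.

Let $\mathcal O$ be the Noetherian local ring of holomorphic germs at this point, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal generated by the components of all $f_x$, $x\in D$. It is generated by the components $g_1,\dots,g_s$ of finitely many $f_{a_j}$.

For every $i$, the image of a component of $f_x$ in the finite-dimensional space $\mathcal O/(\mathcal I+\mathfrak m^i)$ is holomorphic in $x$. It vanishes on $D$, and hence on $\Omega_\rho$. Krull's theorem gives $\bigcap_i(\mathcal I+\mathfrak m^i)=\mathcal I$. So the components of $f_x$ lie in $\mathcal I$ for all $x\in\Omega_\rho$.

We now use Cartan's division theorem with bounds (Hörmander (1990), Section 6.3). It provides a neighbourhood $O'\subseteq O$ of the point and a constant $C$ with the following property. Every bounded holomorphic $f$ on $O$ whose germ lies in $\mathcal I$ equals $\sum_ih_ig_i$ on $O'$, with $\sup_{O'}|h_i|\le C\sup_O|f|$. Applied to the components of $f_x$, this gives the assertion on $O'$. □

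### 5.2 Proof of Theorem 4

Let $M$ be the maximum of $\lceil N/\epsilon\rceil$ and a large constant. Then $\log M=O(\log(N/\epsilon))$, and $O(M^{-2})$-equivalence implies $\epsilon$-equivalence.

(a) Take the list of Lemma 6 with $L=2J$, and let $z'$ be the member which corresponds to $z$. The vectors $S_z$ and $S_{z'}$ are normal. The covariance matrix $\Sigma_z$ has blocks $\sum_{x\in z}T_\alpha(x)T_\beta(x)I$, so (F2) gives $\|\Sigma_z-\Sigma_{z'}\|\le kM^{-11}$. Moreover, $\mathbf ES_z=\Sigma_ze(p)+O(M^{-5})$ in each coordinate.

Write $S_z=\mathbf ES_z+\Sigma_z^{1/2}\xi$, and likewise $S_{z'}$, with the same standard normal vector $\xi$. By (F3), $\mathbf E\|S_z-S_{z'}\|_\infty=O(M^{-5})$. Thus (3) holds.

(b) and (c) First round $z$ to $\tilde z\in\mathcal G^N$. By (F4) the two data sets can be made equal with probability $1-O(M^{-12})$. In that case the log-likelihoods differ by at most $CM^{-13}\sum_i(1+\|Y_i\|)$. So rounding is an $O(M^{-2})$-equivalence, also in the presence of further unchanged points.

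In case (b) write $\tilde z=(a,b)$ by Lemma 4(a). In case (c) take $a=w$ from Lemma 4(b), and $b=\tilde z$. Apply Lemma 5 to $b$ with $g(x)=((M^{13}x)^\alpha)_{\alpha\le L}$, where $L$ is from Lemma 3. We obtain $b'$ with the same sums over $\Pi_L$ as $b$, and with $O(L^{d+1}\ell)=O(\ell^{\kappa-1})$ distinct points. By Lemma 3, $(a,b)$ and $(a,b')$ are $O(M^{-2})$-equivalent.

We have $4d+1\le\kappa-1$ and $3d+5\le\kappa$. So we can take as list all designs in $\mathcal G^N$ with at most $s=\lceil C\ell^{\kappa-1}\rceil$ distinct points, each joined with $w$ in case (c). There are at most $(|\mathcal G|(N+1))^s=\exp(O(\ell^\kappa))$ of them. □

### 5.3 Proof of Theorem 1

It suffices to construct an $O(\epsilon)$-complete list for small $\epsilon$. If $N\le\epsilon^{-100}$, the assertion follows from Theorem 4 and Lemma 1, because additional observations never increase a Bayes risk. So let $N>\epsilon^{-100}$. In this range we obtain the bounds of case (a), with exactly $N$ points, for every family.

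*In the first step* we define the list. Let $J=\lceil C\log(1/\epsilon)\rceil$ with a large constant $C$, and let $k=d_y(J+1)^d$ and $N_0=\lceil\epsilon^{-25}\rceil$. The *pilot design* $a$ consists of $n_0=\lceil\epsilon^4N\rceil$ copies of each point $a_j$ of Lemma 7.

Apply Lemma 6 to designs with $N_0$ points, with $M=N_0$ and $L=3J$. Replicate each member $\lfloor(N-ln_0)/N_0\rfloor$ times. This gives a design $b$ with $\lambda N$ points, where $1-C\epsilon^4\le\lambda\le1$. The list consists of the designs $(a,b)$, filled up to $N$ points with copies of $a_1$.

Fix $z\in D^N$. By Chebyshev's inequality and a union bound, some sample of size $N_0$ drawn from $z$ with replacement reproduces all $\mu_\alpha(z)/N$, $\alpha\le3J$, within $\epsilon^{12}$. Hence one of the designs $b$ satisfies

$$|\mu_\alpha(b)-\lambda\mu_\alpha(z)|\le2\epsilon^{12}N\qquad(\alpha\le3J).\tag{6}$$

Since $B((a,z),\pi)\le B(z,\pi)$, it remains to show that

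$$B((a,b),\pi)\le B((a,z),\pi)+O(\epsilon).\tag{7}$$

*In the second step* we localize. Let $\bar Y_j$ be the mean of the pilot observations at $a_j$. Let $\hat p$ minimize $\max_j\|\bar Y_j-\nabla A(\eta(a_j,q))\|$ over $q$ in the support of $\pi$. By (F4), $\mathbf E\operatorname{dist}(\hat p,p)^2\le C/n_0$ for every true $p$ in this support. So $p$ lies in

$$\mathcal P'=\{q:\operatorname{dist}(q,\hat p)\le\epsilon^{-3}N^{-1/2}\}$$

with probability $1-O(\epsilon^2)$.

For every design $y$ we have $B((a,y),\pi)=\mathbf EB(y,\pi')$, where $\pi'$ is the posterior given the pilot data. Conditioning $\pi'$ on $\mathcal P'$ changes $B(y,\pi')$ by at most $1-\pi'(\mathcal P')$, which has expectation $O(\epsilon^2)$. Thus (7) follows once we show, for fixed $\hat p$ and all finitely supported priors $\pi''$ on $\mathcal P'$, that

$$|B(b,\pi'')-B(z,\pi'')|=O(\epsilon).\tag{8}$$

*In the third step* we pass to normal experiments. For $q\in\mathcal P'$ expand

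$$\sqrt N\big(\eta(x,q)-\eta(x,\hat p)\big)=\sum_\alpha h_{q,\alpha}T_\alpha(x).$$

Lemma 7 and (F1) give $\|h_{q,\alpha}\|\le C\epsilon^{-3}e^{-c|\alpha|}$. Put $h_q=(h_{q,\alpha})_{\alpha\le J}$ and $V(x)=\nabla^2A(\eta(x,\hat p))$. We choose the constant in $J$ such that the sum of $e^{-c|\alpha|}$ over the omitted $\alpha$ is at most $\epsilon^{20}$. By Lemma 2 we can also ensure that $V$ is within $\epsilon^{20}$ of its series truncated to $\Pi_J$.

For $y\in\{z,b\}$ define

$$Z_\alpha=N^{-1/2}\sum_iT_\alpha(y_i)\big(Y_i-\nabla A(\eta(y_i,\hat p))\big),\qquad I_y=\Big(\frac1N\sum_{x\in y}T_\alpha(x)T_\beta(x)V(x)\Big)_{\alpha,\beta\le J},$$

and put $Z=(Z_\alpha)_{\alpha\le J}$. Let the true parameter be $p\in\mathcal P'$. Then $\mathbf E\|Z_\alpha\|\le C\epsilon^{-3}$ for all $\alpha$. A Taylor expansion of $A$ yields

$$\mathbf E\sup_{q\in\mathcal P'}\Big|\Lambda_y(q)-\Lambda_y(\hat p)-\langle h_q,Z\rangle+\tfrac12h_q^\top I_yh_q\Big|\le C\big(\epsilon^{-6}\epsilon^{20}+\epsilon^{-9}N^{-1/2}\big)=O(\epsilon^{14}).\tag{9}$$

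In the same way $\mathbf EZ=I_yh_p+O(\epsilon^{17})$ and $\operatorname{Cov}Z=I_y+O(\epsilon^{47})$, entry by entry.

We use Yurinskii's coupling (Pollard (2002), Chapter 10, Theorem 10). Consider a sum of independent centred vectors in $\mathbb R^k$ whose third absolute moments add up to $\beta$. It can be coupled with a centred normal vector of the same covariance such that their distance exceeds $3\delta$ with probability at most $C\gamma(1+|\log\gamma|/k)$, where $\gamma=\beta k\delta^{-3}$.

Here $\beta\le Ck^{3/2}N^{-1/2}$, and we take $\delta=\epsilon^5$. Together with (F3), this couples $Z$ with a vector of law $\mathcal N(I_yh_p,I_y)$ within distance $O(\epsilon^5)$, with probability $1-O(\epsilon)$. Since $\|h_q\|\le C\epsilon^{-3}$, (9) and Lemma 1 apply. They show that $B(y,\pi'')$ is within $O(\epsilon)$ of the Bayes risk in the experiment

$$\big(\mathcal N(I_y^{1/2}h_q,I)\big)_{q\in\mathcal P'}.$$

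*In the fourth step* we compare these two normal experiments. By (6), (F1) and (F2), the entries of $I_b-\lambda I_z$ are $O(\epsilon^{12})$. Also $\|I_z^{1/2}h_q\|\le C\epsilon^{-3}$, because $\sum_\alpha\|h_{q,\alpha}\|\le C\epsilon^{-3}$. By (F3),

$$\|(I_b^{1/2}-I_z^{1/2})h_q\|\le C(k\epsilon^{12})^{1/2}\epsilon^{-3}+C(1-\sqrt\lambda)\epsilon^{-3}=O(\epsilon).$$

So the two normal laws are within $O(\epsilon)$ in total variation for every $q\in\mathcal P'$. This proves (8). □

### 5.4 Proofs of Theorem 2 and Corollary 1

The regret bound for exponential weights (Cesa-Bianchi and Lugosi (2006), Theorem 2.2) gives, for each $z\in\mathcal L$,

$$\max_{p\in\mathcal P_0}m_n(z,p)\le\frac1{n_1}\sum_t\sum_p\pi_{z,t}(p)U_t(z,p)+\frac{\log K}{\epsilon n_1}+\frac\epsilon8 .$$

Given the earlier rounds, the expectation of $U_t(z,p)$ is the risk of $\hat r_{z,t}$ at $p$. That of $\sum_p\pi_{z,t}(p)U_t(z,p)$ is $B(z,\pi_{z,t})$.

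Consider the averages over $t$ of these $(K+1)|\mathcal L|$ sequences. By the Azuma–Hoeffding inequality, all of them are within $\epsilon$ of the averages of their conditional expectations, except with probability $4K|\mathcal L|e^{-2n_1\epsilon^2}\le\epsilon$.

On this event let $z^*\in D^N$ be arbitrary, and let $z\in\mathcal L$ correspond to it by completeness. Then $B(z,\pi_{z,t})\le R(z^*)+\epsilon$ for all $t$. Hence

$$\max_{p\in\mathcal P_0}\mathbf E_{\hat z,p}\{Err(\hat r_N,r_p)\}\le\max_pm_n(\hat z,p)+\epsilon\le\max_pm_n(z,p)+\epsilon\le R(z^*)+5\epsilon .$$

All members of $\mathcal L$ have $O(N/\epsilon)$ points. By (A3) and (F4), passing from $\mathcal P_0$ to $\mathcal P^*$ therefore adds $O(\epsilon)$. The bound on $n$ follows from Theorem 1. This proves Theorem 2.

For the corollary, Hoeffding's inequality gives $|m_n-m|\le\epsilon$ on $\mathcal L\times\mathcal P_0$ with probability at least $1-\epsilon$. If $z$ is $\epsilon$-equivalent to $z^*$, then $m(z,p)\le m^\epsilon(z^*,p)+\epsilon$ for all $p$. We conclude as before. □

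### 5.5 Proof of Theorem 3

We encode $k^{d+1}$ Boolean variables in $k^d$ averages over the design, with $k$ bits in each. Then we construct triples of parameters whose risk is large when an average is close to a forbidden value. In this subsection $k$ is a sufficiently large integer, and

$$\gamma=2^{-k},\quad\beta=2^{-(d+3)k},\quad\delta=\beta4^{-k}/32,\quad t=\delta^4,\quad N\ge\delta^{-16},\quad\epsilon\le t^3 .$$

For a function $Q$ and $z\in D^N$ put

$$y_Q(z)=\frac1N\sum_{x\in z}x_1^2Q(x).$$

Call $z$ *symmetric* if it is invariant under $x\mapsto-x$.

*In the first step* we show that the averages can be prescribed independently. Let $\mathcal J=\{1,\dots,k\}^d$. For $i\in\mathcal J$ let $x^{(i)}=(\sqrt{i_1/k},\dots,\sqrt{i_d/k})$. The matrix $\Gamma=(Q_{j/k}(x^{(i)}))_{j,i\in\mathcal J}$ is the $d$-fold Kronecker power of a symmetric circulant matrix. We have

$$\frac1{5-4\cos s}=\frac13\sum_{h\in\mathbb Z}2^{-|h|}\cos(hs).$$

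So each eigenvalue of this circulant is $k/3$ times the sum of $2^{-|h|}$ over a residue class modulo $k$, and is at least $2^{-k}$. Hence $\|\Gamma^{-1}\|\le2^{kd}$. All row sums of $\Gamma$ equal some $\sigma\in[(k/9)^d,k^d]$.

Let $\mathbf n=(n_j)\in\{0,\dots,2^k-1\}^{\mathcal J}$. The solution of $\Gamma\omega=\gamma\mathbf 1+\beta\mathbf n$ is $\omega=(\gamma/\sigma)\mathbf 1+\beta\Gamma^{-1}\mathbf n$. Here

$$\|\beta\Gamma^{-1}\mathbf n\|_\infty\le4^{-k}k^{d/2}\le\gamma/\sigma .$$

So the weights $w_i=\omega_ik/i_1$ are nonnegative, and their sum is at most $2k9^d\gamma\le1$.

Take $\lfloor Nw_i/2\rfloor$ copies of each of $x^{(i)}$ and $-x^{(i)}$, and put the remaining points at zero. This symmetric design $z(\mathbf n)$ satisfies

$$|y_{Q_{j/k}}(z(\mathbf n))-(\gamma+\beta n_j)|\le2k^d/N\le\delta/3\qquad(j\in\mathcal J).\tag{10}$$

*In the second step* we encode a 3-SAT formula with $k^{d+1}$ variables and no repeated clauses. Divide the variables into blocks of size $k$, indexed by $\mathcal J$. Then the vectors $\mathbf n$ correspond to the assignments. We form the following pairs $(Q,E)$ of a function and a set of allowed values.

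- For each block $j$, take $Q=Q_{j/k}$ and $E=\{\gamma+\beta i:0\le i<2^k\}$.
- For each clause, with literals in the blocks $j,j',j''$, take $Q=Q_{j/k}+2^{-k}Q_{j'/k}+4^{-k}Q_{j''/k}$. Let $E$ consist of the numbers
$$(\gamma+\beta i)+2^{-k}(\gamma+\beta i')+4^{-k}(\gamma+\beta i''),\qquad0\le i,i',i''<2^k,\tag{11}$$
for which the first literal is true under $i$, the second under $i'$, or the third under $i''$.

Call $(Q,a)$ *forbidden* if, for one of these pairs $(Q,E)$, the number $a\in\delta\mathbb Z\cap[0,3]$ has distance at least $4\delta$ from $E$. Enumerate the forbidden pairs as $(Q^{(g)},a_g)$, $g=1,\dots,G$. Then $1\le G\le\delta^{-2}$. Put

$$\Delta(z)=\min_g|y_{Q^{(g)}}(z)-a_g| .$$

If $\mathbf n$ satisfies the formula, then (10) gives $\Delta(z(\mathbf n))\ge3\delta$.

Conversely, suppose that $\Delta(z)>\delta$. Each $y_Q(z)$ lies in $[0,3]$, and a nearest point of $\delta\mathbb Z\cap[0,3]$ is not forbidden. So $y_Q(z)$ is within $5\delta$ of $E$, for every pair $(Q,E)$. In particular, each $y_{Q_{j/k}}(z)$ is within $5\delta$ of a unique value $\gamma+\beta n_j$. We say that $z$ *encodes* $\mathbf n$.

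For a clause, the number (11) formed from $(n_j,n_{j'},n_{j''})$ is then within $20\delta$ of $E$. Different triples give numbers (11) which are at least $\beta4^{-k}=32\delta$ apart. So this triple is itself allowed, and $\mathbf n$ satisfies the formula.

*In the third step* we define $\mathcal P^*$ and compute the risk. For each $g$ we include three parameters. They share $p_0=g/G$, $p_1=t/\sqrt N$, $a=a_g$, and values $b,\psi,\psi',\psi''$ which give $Q=Q^{(g)}$. Their remaining coordinates are

$$(\vartheta,p_2)=(0,0),\quad(1,\sqrt{t/N}),\quad(1,-\sqrt{t/N}).$$

Let $\pi_g$ give them the masses $1/2,1/4,1/4$.

Fix $z$ and $g$, and write $y=y_{Q^{(g)}}(z)$. The vector $\xi=(Y_i-p_0)_{i\le N}$ is normal with identity covariance. Under the three parameters its mean is $0$, $u+v$ and $u-v$, where by (2)

$$\|u\|^2=t^2(10+a^2/2-ay),\qquad\|v\|^2=ty .$$

Put $W=\langle u,\xi\rangle+\frac12(\langle v,\xi\rangle^2-\|v\|^2)$. Under $\vartheta=0$, it has mean zero and variance

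$$V_g=\|u\|^2+\tfrac12\|v\|^4=t^2\big(10+\tfrac12(y-a_g)^2\big).$$

The likelihood ratio of the equal mixture of the two alternatives with respect to $\vartheta=0$ is

$$X=\exp\big(\langle u,\xi\rangle-\tfrac12\|u\|^2-\tfrac12\|v\|^2\big)\cosh\big(\langle v,\xi\rangle-\langle u,v\rangle\big).$$

We have $\|u\|=O(t)$ and $\|v\|=O(\sqrt t)$. So a Taylor expansion gives $X=1+W+O(t^2)$ in $L_3$ under $\vartheta=0$. The Bayes risk for squared error is therefore

$$B(z,\pi_g)=\frac12\mathbf E\frac X{1+X}=\frac14-\frac18\mathbf E\frac{(X-1)^2}{1+X}=\frac14-\frac{V_g}{16}+O(t^3).$$

Write $\varphi(\Delta)=\frac14-\frac{t^2}{16}(10+\Delta^2/2)$. For every design we have shown that

$$R(z)\ge\max_gB(z,\pi_g)\ge\varphi(\Delta(z))-Ct^3.\tag{12}$$

Now let $z$ be symmetric. The entries of $u$ are values of an even function, and those of $v$ are values of an odd function. So $\langle u,v\rangle=0$. Under both alternatives $W$ then has mean $V_g$ and variance $V_g+\|v\|^6$. Expanding the square shows that the estimate

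$$\tfrac12+\tfrac14(W-V_g/2)$$

has risk $\frac14-V_g/16+O(t^3)$ at all three parameters. Truncation to $[0,1]$ does not increase this risk.

The index $g$ is unknown, but the sample mean has mean squared distance at most $2/N$ from $g/G$. Rounding it identifies $g$ except with probability $8G^2/N\le8t^3$. We use the estimate for the identified index, and obtain

$$R(z)\le\varphi(\Delta(z))+Ct^3\qquad\text{for symmetric }z.\tag{13}$$

Suppose that $\mathbf n$ satisfies the formula, and that a design $z$ fulfils

$$\max_gB(z,\pi_g)\le R(z(\mathbf n))+\epsilon.\tag{14}$$

By (12) and (13), $\Delta(z)^2\ge9\delta^2-Ct>\delta^2$. So $z$ encodes a satisfying assignment. Condition (14) holds for every $\epsilon$-optimal design, and for some member of every $\epsilon$-complete list in $D^N$.

*In the fourth step* we prove (a). Given a small $\epsilon$, choose the largest $k$ with $\delta^{12}\ge\epsilon$. Then $k\ge c\log(1/\epsilon)$, and $N\ge\epsilon^{-2}$ implies $N\ge\delta^{-16}$. Every assignment is the only solution of some formula, and a design encodes at most one assignment. So an $\epsilon$-complete list has at least $2^{k^{d+1}}$ members.

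Suppose that each of these formulas had an $\epsilon$-optimal design with at most $s\le k^d$ distinct points. Round their locations and relative multiplicities to multiples of $\delta^2$. This changes each $y_{Q_{j/k}}$ by at most $Cs\delta^2\le\delta$. Designs with the same rounding therefore encode the same assignment. There are only $2^{O(ks)}$ roundings, so $s\ge ck^d$.

*In the fifth step* we prove (b). Given a formula with $v$ variables, add unused variables to reach $k^{d+1}=O(v)$. Take $N=\delta^{-16}$ and $\epsilon=\delta^{12}$. Then $\mathcal P^*$ is rational and can be written down in time $2^{O(k)}$.

Run the assumed algorithm, evaluate the averages $y_{Q_{j/k}}$ of its output to accuracy $\delta$, round them to an assignment, and check this assignment. If the formula is satisfiable, the check succeeds with probability at least $2/3$. Otherwise it always fails. The total time is $2^{O(k)+o(k^{d+1})}=2^{o(v)}$, which contradicts the hypothesis. □
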